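# Last-iterate complexity of the asymmetric projection algorithm in strongly monotone aggregative games with affine coupling constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the speed of the asymmetric projection algorithm, run with a constant step and without averaging. The games have a strongly monotone Lipschitz operator, affine coupling constraints and arbitrary closed convex local sets, and they admit equilibrium prices. Firstly, we prove that for the usual step sizes the residual of the last iterate is $O(1/k)$, whereas operator splitting theory gives $o(1/\sqrt k)$. No potential is needed, and the constants depend neither on the dimension nor on the shape of the local sets. Secondly, we describe quadratic aggregative games by an asymmetry index $\chi\ge1$ and by the product $\nu$ of step size and monotonicity modulus. For moderate steps, $\nu\chi^2\le 1/2$ and relative tolerance $\varepsilon\le1/\chi$, the worst-case number of iterations has exact order $\chi/\varepsilon+\nu^{-1}\ln(1+\nu/\varepsilon^2)$. If also $\chi\le2$, the worst-case relative residual is asymptotic to $1/k$, exactly as in potential games. Finally, for $N$ electric vehicles with a common tariff, a grid capacity and a step independent of $N$, the worst-case count has exact order $1/\varepsilon+N\ln(1+1/(N\varepsilon^2))$.**

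## I. INTRODUCTION

Large populations of selfish agents often share an infrastructure of limited capacity, as in the overnight charging of Plug-in Electric Vehicles (PEVs) [1], [2]. Paccagnan, Gentile, Parise, Kamgarpour and Lygeros [1] proposed to coordinate such a population with an Asymmetric Projection Algorithm (APA) [3]. The agents take a projected gradient step, and an operator then adjusts the prices of the shared resources. They proved convergence for strongly monotone quadratic games, and stressed that the matrix of the game need not be symmetric, so that no potential is available. For polyhedral local sets and small steps they also obtained an R-linear rate, with an unspecified ratio.

In this paper we ask how many iterations the APA needs under the assumptions that make it converge, and how many of them are due to the missing potential.

The scheme was extended to non-quadratic costs in [4]. It is now understood as a preconditioned forward-backward method [5], [6], namely the primal-dual splitting of Condat and Vũ [7], [8]. To the best of our knowledge, the strongest available bound on its last iterate, without an error bound on the constraints, is the residual $o(k^{-1/2})$ of general splitting theory [9]. Strong monotonicity turns this into $o(k^{-1/4})$ for the strategies. The exponent $1/2$ cannot be improved for general monotone operators [10].

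Rates of order $1/k$ are known in optimization. They hold for averaged primal-dual iterates [11], [12] and for the residual of the proximal point method [13]. The results closest to ours give such a residual for Douglas–Rachford splitting and ADMM, when one term is smooth or strongly convex and the step is restricted in terms of its modulus [14], [15]. All these arguments use an objective function. For games, rates of order $1/k$ or better can be reached by changing the algorithm, through anchoring [16], varying steps [17] or penalty loops [18]. Our upper and lower bounds concern the APA itself.

The contribution is threefold. First, for strongly monotone Lipschitz games that admit equilibrium prices, we improve the last-iterate residual to $O(1/k)$ throughout the Condat–Vũ step range. Second, for quadratic games and moderate steps, we match this bound up to absolute constants in the iteration count. Asymmetry enters through a single index $\chi$, and it leaves even the leading constant unchanged when $\chi\le2$. Third, for the PEV game with a common tariff and a step independent of the fleet size, we determine how the worst-case count grows with that size.

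Section II presents the game and the algorithm. Section III proves the upper bound and Section IV the lower bounds. Section V compares the leading constant with that of potential games. Section VI treats PEV charging.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_S^2:=x^\top Sx$, and $B_s:=(B+B^\top)/2$. We write $[x;y]$ for stacked vectors, $(x)_+$ for the positive part, $\mathbb 1$ for the vector of ones and $\otimes$ for the Kronecker product. The projection onto a closed convex set $\mathcal X$ is $\Pi_{\mathcal X}$, and its normal cone is $\mathcal N_{\mathcal X}$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

## II. PROBLEM FORMULATION

Each of $N$ agents selects $x^i\in\mathcal X^i\subseteq\mathbb R^n$. The profile $x=[x^1;\dots;x^N]\in\mathcal X:=\prod_i\mathcal X^i$ must satisfy $m$ coupling constraints $Ax\le b$. Let $F(x):=[\nabla_{x^i}J^i(x)]_{i=1}^N$, where $J^i$ is the cost of agent $i$. We call the game *quadratic* if, as in [1],

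$$J^i(x)=x^{i\top}Q^ix^i+(C^i\sigma(x)+c^i)^\top x^i,\qquad \sigma(x):=\tfrac1N\textstyle\sum_jx^j. \tag{1}$$

In that case $F(x)=\tilde Fx+f$ is affine. For $y=[x;\lambda]\in\mathcal Y:=\mathcal X\times\mathbb R^m_{\ge0}$, set

$$T(y):=[F(x)+A^\top\lambda;\ b-Ax].$$

A *solution* is a point $y^*=[x^*;\lambda^*]\in\mathcal Y$ with $-T(y^*)\in\mathcal N_{\mathcal Y}(y^*)$. It consists of a variational generalized Nash equilibrium and a price vector that supports it.

*Assumption 1:* The sets $\mathcal X^i$ are closed and convex, and a solution exists. □

*Assumption 2:* There are constants $\mu,\chi,\kappa>0$ and a symmetric matrix $S\succeq\mu I$ such that, for all $x,x'\in\mathbb R^{Nn}$, the differences $\xi=x-x'$ and $g=F(x)-F(x')$ satisfy

$$\langle g,\xi\rangle\ge\|\xi\|_S^2,\qquad \|g\|_{S^{-1}}\le\chi\|\xi\|_S,\qquad \|g\|^2\le\kappa\langle g,\xi\rangle.\quad\square \tag{2}$$

In [1], Assumption 1 follows from compactness and Slater's condition. Assumption 2 holds whenever $F$ is $\mu$-strongly monotone and $L$-Lipschitz, with $S=\mu I$, $\chi=L/\mu$ and $\kappa=L^2/\mu$. For quadratic games it amounts to $\tilde F_s\succ0$, and we then always use the following sharper constants.

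*Definition 1 (Asymmetry index):* For a quadratic game, $S:=\tilde F_s$, $\mu$ is the least eigenvalue of $S$, and

$$\chi:=\|S^{-1/2}\tilde FS^{-1/2}\|,\qquad \kappa:=\|\tilde FS^{-1/2}\|^2.$$

We call $\chi$ the asymmetry index. □

The matrix $S^{-1/2}\tilde FS^{-1/2}$ is the identity plus a skew-symmetric matrix. Hence $\chi=1$ exactly in the potential case $\tilde F=\tilde F^\top$, however badly $\tilde F$ is conditioned. In classical terms, $1/\chi$ is the cosine of the sector angle of $\tilde F$. Note also that $\mu\chi^2\le\kappa\le\kappa_F:=\|\tilde F\|^2/\mu$.

**Algorithm 1** (APA [1])

*Initialization:* choose $y_0=[x_0;\lambda_0]\in\mathcal Y$ and $\tau>0$.

*Iterate:*

- Agents: $x_{k+1}=\Pi_{\mathcal X}[x_k-\tau(F(x_k)+A^\top\lambda_k)]$.
- Operator: $\lambda_{k+1}=\big(\lambda_k+\tau(2Ax_{k+1}-Ax_k-b)\big)_+$.

*Assumption 3:* For some $\omega\in(0,1]$,

$$\frac{\tau\kappa}{2-\omega}+\tau^2\|A\|^2\le1.\quad\square$$

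*Remark 1:* The step bound of [1, Theorem 2] is equivalent to $\tau\kappa_F+\tau^2\|A\|^2<1$, so it implies Assumption 3 with $\omega=1$. As $\omega$ varies we obtain the Condat–Vũ range $\tau\kappa/2+\tau^2\|A\|^2<1$. Distinct primal and dual steps correspond to a rescaling of $A$ and $b$.

*Definition 2 (Residual):* Fix any solution $y^*$ and set

$$M:=\begin{bmatrix}I&-\tau A^\top\\-\tau A&I\end{bmatrix}\succ0,\qquad r_k:=\|y_{k+1}-y_k\|_M,\qquad d_k:=\|y_k-y^*\|_M.$$

We call $r_k$ the residual and $\nu:=\omega\tau\mu$ the damping. □

Up to the choice of norm, $r_k$ is the quantity used to stop the algorithm in [1].

## III. A RATE FOR THE LAST ITERATE

Assumptions 1, 2 and 3 are in force throughout this section. Multiplying $F,A,b,S,\mu,\kappa$ by $\tau$ and taking a unit step changes neither the iterates nor $M,\chi,\omega,\nu$. We therefore take $\tau=1$ in the proofs and in Lemmas 2–4.

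By (2) and Assumption 3, the map $F$ is $\kappa$-Lipschitz, $\chi\ge1$ and $\mu\le\kappa\le2-\omega$. In particular $\nu\le1$. Completing the square in $u$ or in $v$ gives

$$\|[u;v]\|_M^2\ge\max\Big\{\|u-A^\top v\|^2,\ \|v-Au\|^2,\ \tfrac{\kappa}{2-\omega}\|u\|^2\Big\}. \tag{3}$$

### A. Dissipation inequalities

Write $\xi_k:=x_k-x^*$, $[u_k;v_k]:=y_{k+1}-y_k$ and $[h_k;w_k]:=M[u_k;v_k]$. Then $r_k^2=\langle h_k,u_k\rangle+\langle w_k,v_k\rangle$, and $\|h_k\|,\|w_k\|\le r_k$ by (3). The two projections of Algorithm 1 state that

$$\begin{aligned}p_{k+1}&:=-h_k-F(x_k)-A^\top\lambda_{k+1}\in\mathcal N_{\mathcal X}(x_{k+1}),\\ q_{k+1}&:=-w_k+Ax_{k+1}-b\in\mathcal N_{\mathbb R^m_{\ge0}}(\lambda_{k+1}).\end{aligned} \tag{4}$$

The fixed points of the algorithm are thus the solutions. The normal vectors at $y^*$ are $p^*:=-F(x^*)-A^\top\lambda^*$ and $q^*:=Ax^*-b$.

*Lemma 1 (Meaning of the residual):* For all $k\ge0$,

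$$\|(Ax_{k+1}-b)_+\|\le r_k/\tau,\qquad \operatorname{dist}\big(0,T(y_{k+1})+\mathcal N_{\mathcal Y}(y_{k+1})\big)\le4r_k/\tau.$$

*Proof:* Since $q_{k+1}\le0$, we have $Ax_{k+1}-b\le w_k$. Next, (4) gives

$$T(y_{k+1})+[p_{k+1};q_{k+1}]=[F(x_{k+1})-F(x_k)-h_k;\,-w_k],$$

and $\|F(x_{k+1})-F(x_k)\|\le\kappa\|u_k\|\le2r_k$ by (3). ■

For $k\ge1$ we introduce the gap

$$\psi_k:=\langle p_k,\xi_k\rangle-\langle q^*,\lambda_k-\lambda^*\rangle.$$

By the definition of a normal cone,

$$0\le\psi_k\le\langle p_k-p^*,\xi_k\rangle+\langle q_k-q^*,\lambda_k-\lambda^*\rangle. \tag{5}$$

The next lemma is the standard forward-backward estimate [7], [8], with the terms that we need retained.

*Lemma 2 (Dissipation):* For all $k\ge0$,

$$d_k^2-d_{k+1}^2\ge\omega\|\xi_k\|_S^2+2\psi_{k+1}, \tag{6}$$

$$r_k^2-r_{k+1}^2\ge\omega\|u_k\|_S^2, \tag{7}$$

$$d_k^2-d_{k+1}^2\ge\tfrac\omega2r_k^2. \tag{8}$$

Moreover, $y_k$ converges to a solution.

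*Proof:* Apply one step to two points $y,y'$, obtaining $y_+,y_+'$. Let $\xi=x-x'$, $g=F(x)-F(x')$ and $[u;v]=(y_+-y'_+)-(y-y')$. Subtract the two copies of (4) and take the inner product with $y_+-y'_+$. The terms in $A$ and $A^\top$ cancel, and we get

$$\|y-y'\|_M^2-\|y_+-y_+'\|_M^2=\|[u;v]\|_M^2+2\langle g,\xi+u\rangle+2\Gamma, \tag{9}$$

where $\Gamma:=\langle p_+-p'_+,x_+-x'_+\rangle+\langle q_+-q'_+,\lambda_+-\lambda'_+\rangle\ge0$. For $t>0$, Young's inequality, (2) and (3) yield

$$2\langle g,u\rangle\ge-t\langle g,\xi\rangle-\tfrac{2-\omega}{t}\|[u;v]\|_M^2.$$

With $t=2-\omega$, the right side of (9) is at least $\omega\|\xi\|_S^2+2\Gamma$. The pair $(y_k,y^*)$ then gives (6), by (5), and the pair $(y_{k+1},y_k)$ gives (7). With $t=2$, the pair $(y_k,y^*)$ gives (8).

By (8), the iterates are bounded and $r_k\to0$. Any cluster point is therefore a fixed point, hence a solution. The distance to it is nonincreasing, so the whole sequence converges. ■

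Since $d_k^2-d_{k+1}^2\le2d_kr_k$, inequalities (6) and (7) imply

$$\psi_{k+1}\le d_kr_k,\quad \nu\|\xi_k\|^2\le2d_kr_k,\quad \sum_{j\ge k}\|\xi_j\|_S^2\le\frac{d_k^2}\omega,\quad \sum_{j\ge k}\|u_j\|_S^2\le\frac{r_k^2}\omega. \tag{10}$$

### B. A substitute for the potential

Inequalities (7) and (8) give the classical bound $r_k^2\le2d_0^2/(\omega(k+1))$. To go further we need a quantity that, like an objective value, is of size $d_kr_k$ and decreases by about $r_k^2$ at each step. We use

$$V_k:=\psi_k+\langle h_{k-1},\xi_k\rangle.$$

It need not decrease. However, each error term in the next lemma contains a movement of the strategies, and (10) bounds all future movements by the current residual.

*Lemma 3 (Approximate descent):* For all $k\ge1$,

$$V_{k+1}-V_k+r_k^2\le\langle h_k+h_{k-1},u_k\rangle-\langle F(x_k)-F(x_{k-1}),\xi_{k+1}\rangle. \tag{11}$$

*Proof:* The inclusions (4) give $\langle p_k,u_k\rangle\le0$ and $\langle q_{k+1},v_k\rangle\ge0$. Therefore

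$$\psi_{k+1}-\psi_k\le\langle p_{k+1}-p_k,\xi_{k+1}\rangle+\langle q_{k+1}-q^*,v_k\rangle. \tag{12}$$

Again by (4),

$$p_{k+1}-p_k=-(h_k-h_{k-1})-(F(x_k)-F(x_{k-1}))-A^\top v_k,\qquad q_{k+1}-q^*=A\xi_{k+1}-w_k.$$

After substitution in (12), the terms $\pm\langle A\xi_{k+1},v_k\rangle$ cancel. It remains to use $\langle w_k,v_k\rangle=r_k^2-\langle h_k,u_k\rangle$ and

$$\langle h_k-h_{k-1},\xi_{k+1}\rangle=\langle h_k,\xi_{k+1}\rangle-\langle h_{k-1},\xi_k\rangle-\langle h_{k-1},u_k\rangle.\quad■$$

*Lemma 4 (Tail bound):* For all $k\ge0$,

$$\Sigma_k:=\sum_{j\ge k}r_j^2\le\frac8\nu r_k^2+\frac{5\chi}\omega d_kr_k.$$

*Proof:* The sum is finite by (8). By (10) and the monotonicity of $d_k$ and $r_k$,

$$|V_{k+1}|\le d_kr_k+r_k\sqrt{2d_kr_k/\nu}\le\tfrac32d_kr_k+r_k^2/\nu.$$

In particular $V_k\to0$. The right side of (11) at index $j$ is at most

$$2r_{j-1}\|u_j\|+\chi\|u_{j-1}\|_S\|\xi_{j+1}\|_S.$$

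Sum (11) over $j>k$, add $r_k^2$, and apply Cauchy–Schwarz and (10). This gives

$$\Sigma_k\le r_k^2+\tfrac32d_kr_k+\frac{r_k^2}\nu+2r_k\sqrt{\frac{\Sigma_k}\nu}+\frac\chi\omega d_kr_k.$$

The square-root term is at most $\Sigma_k/2+2r_k^2/\nu$. The claim follows because $\nu\le1\le\chi/\omega$. ■

### C. The resulting rate

*Theorem 1:* Under Assumptions 1, 2 and 3, Algorithm 1 satisfies, for all $k\ge1$,

$$r_k\le d_0\max\left\{\frac{30\chi}{\omega k},\ \sqrt{\frac6{\omega k}}\;e^{-\nu k/96}\right\}. \tag{13}$$

*Proof:* We may assume $r_k>0$. Let $H:=5\chi d_0/\omega$. By Lemma 4, every $j<k$ satisfies $r_j^2\ge\nu\Sigma_j/16$ or $r_j\ge\Sigma_j/(2H)$. Since $\Sigma_{j+1}=\Sigma_j-r_j^2$, these two cases give respectively

$$\Sigma_{j+1}\le e^{-\nu/16}\Sigma_j,\qquad \frac1{\Sigma_{j+1}}\ge\frac1{\Sigma_j}+\frac1{4H^2}.$$

Let $l=\lceil k/3\rceil$, so that $2l-1\le k$. One of the two cases occurs at least $l$ times among $j=0,\dots,2l-2$. As $\Sigma_j$ is nonincreasing and $\Sigma_0\le2d_0^2/\omega$,

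$$\Sigma_{2l-1}\le\max\{2d_0^2e^{-\nu l/16}/\omega,\ 4H^2/l\}.$$

On the other hand, $\Sigma_{2l-1}\ge(k-2l+2)r_k^2\ge kr_k^2/3$. Using $l\ge k/3$ gives (13). ■

The first term of (13) contains neither $\mu$ nor any singular value of $A$. For given $\chi$ and $\omega$, the monotonicity modulus only sets the length of the transient.

*Corollary 1:* Under Assumptions 1, 2 and 3, every trajectory satisfies $r_k=o(1/k)$, and so do the two errors of Lemma 1. The strategies follow a path of finite length, and

$$\|x_k-x^*\|\le\sum_{j\ge k}\|x_{j+1}-x_j\|=o(k^{-1/2}).$$

*Proof:* Take as $y^*$ the limit of the iterates, and apply Theorem 1 starting from $y_j$. Then $\limsup_kkr_k\le30\chi d_j/\omega$, which tends to zero with $j$. By Cauchy–Schwarz and (10), $\sum_{i\le j<2i}\|u_j\|\le r_i\sqrt{i/\nu}$. Hence

$$\sum_{j\ge k}\|u_j\|\le\sum_{l\ge0}r_{2^lk}\sqrt{2^lk/\nu}, \tag{14}$$

and the right side is $o(k^{-1/2})$. ■

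*Remark 2 (General Condat–Vũ iteration):* Theorem 1 remains true if the two projections are replaced by the proximal maps of closed proper convex functions $G_1,G_2$, provided a fixed point exists. It suffices to add $G_1(x^*)-G_1(x_k)+G_2(\lambda_k)-G_2(\lambda^*)$ to $\psi_k$. The subgradient inequality then gives (5) and (12), and the rest of the proof is unchanged. The theorem fails for resolvents of general maximal monotone operators. Indeed, for $A=0$ the second update is then the proximal point method, whose worst-case residual has order $k^{-1/2}$ [10].

## IV. THE WORST-CASE NUMBER OF ITERATIONS

We now show that both terms of (13) are needed.

*Definition 3 (Worst case):* Fix $\bar\chi\ge1$ and $\bar\nu>0$ with $\bar\nu\bar\chi^2\le1/2$. Consider all quadratic games and steps that satisfy Assumptions 1–3 with $\omega=1$, $\chi\le\bar\chi$ and $\nu\ge\bar\nu$. Let $\mathcal R_k$ be the supremum of $r_k/d_0$ over these and over all initial points that are not solutions, with $d_0$ measured from the nearest solution. Let $k^\star(\varepsilon)$ be the least $k\ge1$ such that $\mathcal R_k\le\varepsilon$. □

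Every such instance has $\nu\chi^2\le\tau\kappa\le1$, so the restriction on $\bar\nu\bar\chi^2$ gives up only a factor of two.

### A. Two scalar motions

The worst cases reduce to the following recursion, in which $0<a<1$:

$$\xi_{k+1}=\Pi[(1-\varphi)\xi_k-a\eta_k],\qquad \eta_{k+1}=\Pi'[\eta_k+a(2\xi_{k+1}-\xi_k)]. \tag{15}$$

Its solution is the origin, and the squared $M$-norm is $|\xi|^2+|\eta|^2-2a\operatorname{Re}(\bar\xi\eta)$.

*Lemma 5 (Drift and oscillation):* Fix $k\ge1$.

(i) Let $\varphi>0$, and let $\Pi,\Pi'$ project onto $[-\varrho,\varrho]$ and $\mathbb R_{\ge0}$, where $\varrho>0$. Then some initial point gives

$$r_k/d_0\ge(k+1+\varphi/a^2+1/a)^{-1}.$$

(ii) Let $\Pi,\Pi'$ be the identity, let the scalars be all real or all complex, and let $\operatorname{Re}\varphi>0$. Define $s_1,s_2\in\mathbb C$ by $s_1+s_2=\varphi+2a^2$, $s_1s_2=a^2$ and $|s_1|\le a\le|s_2|$. Then, for $i=1,2$,

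$$\operatorname{Re}s_i=\frac{|s_i|(\operatorname{Re}\varphi+2a^2)}{|s_1|+|s_2|}, \tag{16}$$

and there are arbitrarily small initial points with $r_k/d_0\ge|s_i||1-s_i|^k$.

*Proof:* (i) Start from $\xi_0=-\varrho$ and $\eta_0=\varrho((k+1)a+\varphi/a)$. For $k+1$ steps we have $a\eta_j\ge\varphi\varrho$, so $\xi_j$ stays at $-\varrho$ and $\eta_j$ decreases by $a\varrho$ per step. Thus $r_k=a\varrho$, while $d_0\le\varrho+\eta_0$.

(ii) The recursion is linear, and its matrix $G$ satisfies

$$I-G=\begin{bmatrix}\varphi&a\\-a(1-2\varphi)&2a^2\end{bmatrix}.$$

The eigenvalues of $I-G$ are $s_1$ and $s_2$. Their product is positive, so their arguments are opposite, which gives (16). The largest value of $r_k/d_0$ is an operator norm of $(I-G)G^k$, and is therefore at least its spectral radius. ■

### B. Matching bounds

*Theorem 2:* In the setting of Definition 3,

$$\mathcal R_k\ge\max\Big\{\frac1{k+5},\ \frac{e^{-2\bar\nu k}}{6\sqrt k}\Big\}\quad(k\ge1),\qquad \mathcal R_k\ge\frac{\bar\chi}{22k}\quad(k\ge1/\bar\nu). \tag{17}$$

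Consequently, for $0<\varepsilon\le1/\bar\chi$,

$$k^\star(\varepsilon)\asymp\frac{\bar\chi}\varepsilon+\frac1{\bar\nu}\ln\Big(1+\frac{\bar\nu}{\varepsilon^2}\Big). \tag{18}$$

*Proof:* We take $\tau=1$. For the drift, consider one agent with $\mathcal X=[-1,1]$, $F(x)=\bar\nu x$, $A=1/2$ and $b=0$. The only solution is the origin, and Lemma 5(i) gives $\mathcal R_k\ge1/(k+5)$.

For the other bounds take $N=2$ and $n=1$. In this case (1) produces every $2\times2$ matrix $\tilde F$. Identify $\mathbb R^2$ with $\mathbb C$, and let $\tilde F$ be multiplication by

$$\varphi:=\bar\nu\big(1+\mathrm i\sqrt{\bar\chi^2-1}\big).$$

Then $\mu=\bar\nu$, $\chi=\bar\chi$, $|\varphi|=\bar\nu\bar\chi$ and $\kappa=\bar\nu\bar\chi^2\le1/2$. Let $\mathcal X^i=[-1,1]$, $A=aU$ with $U$ orthogonal and $a^2\le1/8$, $b=0$ and $f=-A^\top\mathbb 1$. Assumption 3 holds with $\omega=1$.

The only solution is $[0;\mathbb 1]$, which is interior to $\mathcal Y$. Since $d_k$ is nonincreasing, the projections are never active on trajectories that start close to it. These trajectories follow Lemma 5(ii), with $\eta=U^\top(\lambda-\mathbb 1)$.

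First choose $a^2=1/(8k)$. By (16),

$$|1-s_2|\ge1-\bar\nu-2a^2\ge(1-\bar\nu)\big(1-\tfrac1{2k}\big).$$

Hence $|s_2||1-s_2|^k\ge e^{-2\bar\nu k}/(2\sqrt{8k})$, which gives the second bound in (17).

Next let $k\ge1/\bar\nu$ and choose $a^2=\bar\nu\bar\chi^2/(4k)$. Then $a\le|\varphi|/2$ and $a^2\le\bar\nu/8$. We have $|s_1|+|s_2|\ge|\varphi|$ and

$$|\varphi|/2\le|s_2|\le|\varphi|+2a^2+a\le2|\varphi|.$$

Thus $|s_1|=a^2/|s_2|$ lies between $\bar\chi/(8k)$ and $\bar\chi/(2k)$, and (16) gives $\operatorname{Re}s_1\le5/(8k)$. By Bernoulli's inequality, $|s_1||1-s_1|^k\ge3\bar\chi/(64k)$. This completes (17).

It remains to deduce (18). For fixed $c_1,c_2>0$ and $t=2c_2\bar\nu k$, the inequality $c_1e^{-c_2\bar\nu k}/\sqrt k\le\varepsilon$ reads $te^t\ge2c_1^2c_2\bar\nu/\varepsilon^2$. Since $e^t-1\le te^t\le e^{2t}-1$, it holds exactly when $k$ is at least a threshold of order $\bar\nu^{-1}\ln(1+\bar\nu/\varepsilon^2)$. So Theorem 1 gives the upper bound in (18), and (17) shows that the logarithmic term is necessary.

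Finally, if $k^\star\ge1/\bar\nu$, then $k^\star\ge\bar\chi/(22\varepsilon)$. Otherwise (17) gives $k^\star\ge e^{-4}/(36\varepsilon^2)\ge\bar\chi/(2000\varepsilon)$. ■

The classical order $k^{-1/2}$ is therefore the true worst case for $k\le1/\bar\nu$, and the order $\bar\chi/k$ takes over after the transient.

### C. A single slow game

The examples above change with $k$. The exponent of the residual in Corollary 1 cannot be improved even for a fixed game. In particular, the linear rate of [1] does not extend to general convex local sets.

*Proposition 1:* For every $\varepsilon>0$ there are a quadratic game and a step satisfying Assumptions 1–3, with $n=2$ and $m=1$, and a trajectory for which $r_k$ is not $O(k^{-1-\varepsilon})$.

*Proof:* Fix $\ell>1+1/\varepsilon$. Take one agent with

$$\mathcal X=\{\zeta\in\mathbb R^2:|\zeta_1|^{1+1/\ell}+|\zeta_2|^{1+1/\ell}\le1\}.$$

Let $x^*=[0;1]$, $F(x)=\frac12(x-x^*)-x^*$, $A=[\frac12\ \ 0]$, $b=0$ and $\tau=1$. The only solution is $[x^*;0]$, with $p^*=[0;1]$. Start from $[x^*;\lambda_0]$ with $\lambda_0>0$ small.

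By (4), $p_{k+1}-p^*=O(d_k)$. Hence $\zeta=x_{k+1}$ is a boundary point with $\zeta_2>0$, and the direction of its normal gives $|\zeta_1|^{1/\ell}=O(d_k)$. As $1-\zeta_2\le|\zeta_1|$, we get $\|\xi_{k+1}\|=O(d_k^\ell)$. Also $|v_k|\le\|\xi_{k+1}\|+\|\xi_k\|$ and $\xi_0=0$. Therefore $r_k\le Cd_{k-1}^\ell$, where $d_{-1}:=d_0=\lambda_0$ and $C$ does not depend on the small $\lambda_0$.

Choose $\lambda_0$ so that $2^\ell C\lambda_0^{\ell-1}\le1/2$. Induction on $k$ gives

$$d_{k+1}\ge d_k-2^\ell Cd_k^\ell\ge d_k/2.$$

By the mean value theorem, the increments of $d_k^{1-\ell}$ are bounded. Thus $d_k\ge ck^{-1/(\ell-1)}$ for some $c>0$ and all $k\ge1$. If $r_k$ were $O(k^{-1-\varepsilon})$, then $d_k\le\sum_{j\ge k}r_j$ would be $O(k^{-\varepsilon})$. This contradicts $1/(\ell-1)<\varepsilon$. ■

*Remark 3:* All the games in this section also satisfy the compactness, smoothness, Slater and step conditions of [1].

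## V. COMPARISON WITH POTENTIAL GAMES

By Theorem 2, the absence of a potential multiplies the worst-case cost of high accuracy by a factor of order $\chi$. We now show that for $\chi\le2$ this factor is asymptotically one. The proof adapts the weights $1,t,t^2$ used for gradient flows of convex functions [19].

*Theorem 3 (Leading constant):* Let the game be quadratic, and let Assumptions 1–3 hold with $\nu\ge\bar\nu>0$. There is a constant $C$, depending only on $\bar\nu$, such that

$$r_k\le\Big(\max\{1,\chi/2\}+Ck^{-1/3}\Big)\frac{d_0}k\qquad(k\ge1). \tag{19}$$

In the setting of Definition 3,

$$\max\{1,\bar\chi/e\}\le\liminf_{k\to\infty}k\mathcal R_k\le\limsup_{k\to\infty}k\mathcal R_k\le\max\{1,\bar\chi/2\}. \tag{20}$$

In particular, $k\mathcal R_k\to1$ for every $\bar\chi\in[1,2]$.

*Proof:* By scaling, take $\tau=1$ and $d_0=1$. Put $\vartheta:=\max\{1,\chi/2\}$. In this proof the constants in $O(\cdot)$ depend only on $\bar\nu$. We have $\omega\ge\bar\nu/2$, $\chi^2\le2/\bar\nu$, $\|\tilde F\|\le2$ and $\|S^{-1}\|\le1/\bar\nu$. Hence (10), (13) and (14) give

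$$\begin{gathered}r_j=O(j^{-1}),\qquad \|u_j\|=O(r_j),\qquad \|\xi_j\|=O(j^{-1/2}),\\ \sum_i\|\xi_i\|^2=O(1),\qquad \sum_{i\ge j}\|u_i\|=O(j^{-1/2}).\end{gathered} \tag{21}$$

We first sharpen Lemma 2. Let $B:=\frac12S^{-1}\tilde F^\top$. By (3),

$$\|[u;v]\|_M^2\ge\tfrac\kappa2\|u\|^2\ge2\|Bu\|_S^2.$$

Moreover $\|Bu\|_S^2+\langle\tilde F\xi,\xi+u\rangle=\|\xi+Bu\|_S^2$. The right side of (9) is therefore at least $2\|\xi+Bu\|_S^2+2\Gamma$. With $z_i:=\xi_i+Bu_i$, this yields

$$d_i^2-d_{i+1}^2\ge2\|z_i\|_S^2+2\psi_{i+1},\qquad r_{i-1}^2-r_i^2\ge2\|z_i-z_{i-1}\|_S^2. \tag{22}$$

Next we express (11) in terms of $z_i$. Set

$$W_i:=V_i-\langle\tilde FBu_{i-1},\xi_i\rangle=\psi_i+O(r_{i-1}\|\xi_i\|).$$

Substituting $u_{i-1}=(z_i-z_{i-1})-B(u_i-u_{i-1})$ in the last term of (11) gives

$$W_{i+1}-W_i+r_i^2\le\langle h_i+h_{i-1}-\tilde FBu_{i-1},u_i\rangle-\langle\tilde F(z_i-z_{i-1}),\xi_{i+1}\rangle.$$

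Since $\xi_{i+1}=z_i+(I-B)u_i$ and $\|z_i-z_{i-1}\|=O(r_{i-1})$, we obtain

$$W_{i+1}-W_i+r_i^2\le\chi\|z_i\|_S\|z_i-z_{i-1}\|_S+O(r_{i-1}\|u_i\|). \tag{23}$$

Fix $1\le j\le k$. Multiply (23) by $t=i-j$ and sum over $j<i\le k$. By Young's inequality and (22),

$$t\chi\|z_i\|_S\|z_i-z_{i-1}\|_S\le\vartheta^2\|z_i\|_S^2+\tfrac{t^2}2(r_{i-1}^2-r_i^2).$$

Summation by parts gives

$$\sum t(W_{i+1}-W_i)=(k-j)W_{k+1}-\sum W_i,$$

$$\sum\Big[\tfrac{t^2}2(r_{i-1}^2-r_i^2)-tr_i^2\Big]\le\tfrac12\Sigma_j-\tfrac12(k-j)^2r_k^2.$$

As $tr_{i-1}=O(1)$ and $\psi_{k+1}\ge0$, it follows that

$$\tfrac12(k-j)^2r_k^2\le\sum_{i=j+1}^k\big(\psi_i+\vartheta^2\|z_i\|_S^2\big)+O\Big(\Sigma_j+kr_k\|\xi_{k+1}\|+\sum_{i>j}\big(r_{i-1}\|\xi_i\|+\|u_i\|\big)\Big).$$

The first sum is at most $\vartheta^2/2$, by (22) and $\vartheta\ge1$. The error term is $O(j^{-1/2})$, by (21) and Cauchy–Schwarz. Hence

$$kr_k=(k-j)r_k+jr_k\le\vartheta+O(j^{-1/2}+j/k).$$

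The choice $j=\lceil k^{2/3}\rceil$ proves (19), and with it the upper bound in (20).

The lower bound $1$ in (20) follows from (17). For the lower bound $\bar\chi/e$, take the two-agent game of Theorem 2 with $a^2=\bar\nu\bar\chi^2/k$ and $k\ge4$. As $k\to\infty$ we have $s_2\to\varphi$, so

$$ks_1=ka^2/s_2\to1-\mathrm i\sqrt{\bar\chi^2-1}.$$

Therefore $k|s_1||1-s_1|^k\to\bar\chi/e$. ■

## VI. APPLICATION TO A FLEET OF PEVs

We turn to the charging game of [1, Section VI], with $N\ge2$ vehicles and $n\ge2$ time slots. Vehicle $i$ must receive the energy $\theta^i$, at a rate of at most $\bar x^i$, and cannot charge during the slots in $P^i$:

$$\mathcal X^i=\Big\{x^i:\ 0\le x^i_t\le\bar x^i,\ \ x_t^i=0\ \ \forall t\in P^i,\ \ \textstyle\sum_tx^i_t=\theta^i\Big\}.$$

Its bill is $\sum_t(\alpha^i(\sigma_t+D_t)+\beta^i)x_t^i$, where $D_t$ is the base demand and $\alpha^i>0$. The production capacity of [1] is absorbed in $\alpha^i$. The grid imposes $\sigma_t(x)\le K_t$ for all $t$.

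We consider feasible instances only. For these Assumption 1 holds, because $\mathcal X$ is a polytope. The matrix of the game is

$$\tilde F=\tfrac1N\big(\operatorname{diag}(\alpha^i)(I_N+\mathbb 1\mathbb 1^\top)\big)\otimes I_n.$$

### A. Dependence on the fleet size

Let $\alpha^i=\alpha$ for all $i$, as in the simulations of [1]. Then $\chi=1$, $\mu=\alpha/N$ and $\kappa=\alpha(1+1/N)$. We scale the grid constraint and choose the step as

$$A=\tfrac\alpha{\sqrt N}\,\mathbb 1^\top\otimes I_n,\qquad b=\alpha\sqrt N\,K,\qquad \tau=\tfrac1{2\alpha}. \tag{24}$$

Assumption 3 holds with $\omega=1$, and $\nu=1/(2N)$. For given $N$ and $n$, let $\mathcal R_k^{\rm PEV}$ be the supremum of $r_k/d_0$ over all such instances and initial points, as in Definition 3.

*Proposition 2:* For a common slope, the choice (24), and all $N,n\ge2$ and $k\ge1$,

$$\max\Big\{\frac1{k+10},\frac{e^{-2k/N}}{16\sqrt k}\Big\}\le\mathcal R^{\rm PEV}_k\le\max\Big\{\frac{30}k,\sqrt{\frac6k}\,e^{-k/(192N)}\Big\}.$$

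For $0<\varepsilon\le1$, the least $k\ge1$ with $\mathcal R_k^{\rm PEV}\le\varepsilon$ is therefore

$$\asymp\ \frac1\varepsilon+N\ln\Big(1+\frac1{N\varepsilon^2}\Big).$$

*Proof:* The upper bound is Theorem 1. For the lower bound let $D=0$ and $\theta^i=\bar x^i=1$. Let $j\ge1$ flexible vehicles have access to slots 1 and 2, and let the others have access to slot 2 only. Set $K_1=j/(2N)$, and $K_t=2$ for $t\ge2$.

In the only solution, each flexible vehicle splits its energy equally, $\lambda_1^*=(N-j)/\sqrt N$, and the other prices are zero. Consider the states in which every flexible vehicle charges

$$[\tfrac12;\tfrac12]+\frac{\xi}{\sqrt{2j}}\,[1;-1]$$

in the first two slots, $\lambda_1=\lambda_1^*+\eta$, and the other prices vanish. Algorithm 1 preserves this form, since $0\le\sigma_t\le1$. On these states it coincides with (15), including the norm, with

$$\varphi=\frac{j+1}{2N},\qquad a^2=\frac j{8N},\qquad |\xi|\le\sqrt{j/2},\qquad \eta\ge-\lambda_1^*.$$

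For $j=N$, Lemma 5(i) applies with $\varphi/a^2\le6$ and $1/a<3$. This gives the bound $1/(k+10)$.

For $j=\lceil N/(4k)\rceil<N$ we have $\lambda^*_1>0$, so Lemma 5(ii) applies near the solution. Here $|s_2|\ge a\ge(32k)^{-1/2}$ and $\operatorname{Re}s_2\le\varphi+2a^2\le5j/(4N)$. If $N\ge4k$, then $j\le N/(2k)$ and $|1-s_2|^k\ge3/8$. Otherwise $j=1$, and

$$|1-s_2|^k\ge\big(1-\tfrac5{4N}\big)^k\ge e^{-2k/N}.$$

Both cases give the second lower bound. The iteration count follows as in the proof of Theorem 2. ■

At a fixed tolerance, the worst-case count thus grows from order $1/\varepsilon$ for small fleets to order $1/\varepsilon^2$ for $N\ge1/\varepsilon^2$, and it then saturates. Its order does not depend on the horizon $n$.

### B. Heterogeneous tariffs

Unequal slopes make $\tilde F$ nonsymmetric. The asymmetry index is then available in closed form.

*Proposition 3:* Let

$$\delta:=\frac{(\sum_i\alpha^i)(\sum_i1/\alpha^i)-N^2}{4(N+1)}.$$

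The charging game satisfies Assumption 2 if and only if $\delta<1$, and in that case $\chi=(1-\delta)^{-1/2}$.

*Proof:* Positive definiteness of $\tilde F_s$ and the value of $\chi$ are unchanged by congruence, by positive scaling and by removing the factor $I_n$. We may thus replace $\tilde F$ by $I_N+gh^\top$, where $g_i=\sqrt{\alpha^i}$ and $h_i=1/g_i$. In a suitable orthonormal basis whose first vector is parallel to $h$, this matrix is the direct sum of an identity and

$$E=\begin{bmatrix}N+1&0\\t&1\end{bmatrix},\qquad t^2=\|g\|^2\|h\|^2-N^2=4(N+1)\delta.$$

We have $\det E_s=(N+1)(1-\delta)$, which proves the first claim. The matrix $E_s^{-1/2}EE_s^{-1/2}$ is $I_2$ plus a skew-symmetric matrix, so its squared norm equals its determinant. Hence $\chi^2=\det E/\det E_s=1/(1-\delta)$. ■

By Theorem 3, the bound $r_k\le(1+o(1))d_0/k$ of the common tariff persists for all $\delta\le3/4$. For example, split $N=100$ vehicles equally between the slopes $(1\pm s)\alpha$. The value $s=0.17$ is still covered, whereas for $s=0.20$ the matrix $\tilde F_s$ is no longer positive definite.

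## VII. CONCLUSIONS

For strongly monotone Lipschitz games that admit equilibrium prices, we proved that the constant-step APA has a last-iterate residual of order $1/k$, for all closed convex local sets. For quadratic games and moderate steps we determined its worst-case iteration count up to absolute constants, and we showed that an asymmetry index up to 2 leaves the leading constant unchanged. For $\chi>2$ we have located that constant only between $\max\{1,\chi/e\}$ and $\chi/2$. Its exact value remains open.
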